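# Label-Free Accuracy Estimation for Arbitrary Segmentation Algorithms in a Semiparametric Gaussian Mixture Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blood vessel reconstruction computed from a real CT scan has no ground truth against which it can be scored. We show that its accuracy can nevertheless be estimated from that one image, whichever algorithm produced it. We consider $N$ voxels with arbitrary fixed tissue labels and independent Gaussian intensities. The number of classes is fixed. Their means and variances are unknown Lipschitz functions of position, with the means in known disjoint windows and the variances between known positive bounds. Suppose that $G$ algorithms are to be evaluated and that each may be rerun $T$ times. For every sufficiently small fixed tolerance, we prove that the minimax probability of missing some realized accuracy by more than the tolerance is of exact order
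$$\min\Big\{1,\ \frac1{T+1}+\frac{\log(NG)}{\sqrt N}\Big\}.$$
An explicit estimator attains this order while treating the algorithms as black boxes. It requires no continuity, stability or locality of them. The second term, including its logarithm, is unavoidable even when the algorithms are fully known.

*Keywords:* Computed Tomography; Gaussian Mixture Model; Loss Estimation; Minimax Optimality; Online Learning; Segmentation.

## 1. Introduction

Blood vessels can be extracted from a chest CT scan in many ways, and the results often disagree. Zeng et al. (2024) introduced a Gaussian mixture model whose parameters change with voxel position, and fitted it by a kernel-based expectation-maximization (KEM) algorithm. On simulated scans they could count the correctly labeled voxels. On real scans the truth was unavailable, so they compared methods visually and by the squared error of predicted intensities. Neither comparison tells a surgeon how much of the reconstruction on the screen is right.

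A natural attempt is to score a segmentation by the fitted posterior class probabilities. However, this score is always maximized by the fitted model's own voxelwise rule. It can never reveal that a method using the shape of the vessels does better. Real anatomy is spatially organized and hard to model, so we treat the labels as arbitrary unknown constants. We then ask whether the accuracy of an arbitrary algorithm can be estimated on the very image it has segmented.

Existing methods need further information or answer a different question. In medical imaging, Warfield et al. (2004) assume several raters with conditionally independent errors, and Valindria et al. (2017) use labeled reference images. The unbiased risk estimate of Stein (1981) needs a weakly differentiable estimator, and its error is controlled through the derivative (Bellec and Zhang, 2021). Noise splitting allows any algorithm, but it evaluates the output on a noisier image (Oliveira et al., 2024; Leiner et al., 2025). For an unstable algorithm, that output may have little to do with the one in use.

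The closest work concerns universal denoising over known discrete channels (Weissman et al., 2005). Ordentlich (2013) showed that the standard loss estimation approach fails for some denoisers. For the binary symmetric channel, he used randomization to match the better *expected* loss of any two denoisers. To our knowledge, no earlier method consistently estimates the *realized* accuracy of every unmodified algorithm, even when the class distributions are known.

This article makes two contributions, under the model conditions of Section 2.1. First, we construct such an estimator. It gradually scrambles a small number of voxels and then restores them in batches. Each restored batch serves as a test set for the output on the preceding image. An online learner predicts these accuracies and can be far wrong only a few times. Because the number of batches is random, those errors cannot concentrate on the original image. Second, we prove matching lower bounds for every sufficiently small fixed tolerance. In particular, $G$ arbitrary algorithms can be evaluated simultaneously and consistently if and only if $\log G=o(\sqrt N)$.

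Several ingredients are borrowed. The learner uses a passive-aggressive update (Crammer et al., 2006), and answering linear queries through a learner that seldom errs follows Hardt and Rothblum (2010). Random stopping is a classical online-to-batch device (Helmbold and Warmuth, 1995). Revealing a few extra observations is related to the pinning argument of Montanari (2008). One lower bound uses random coding estimates of the type in Polyanskiy et al. (2010). The new step is to build the learning sequence from a single image and to transfer the guarantee back to that image at constant cost.

Section 2 gives the estimator and the theorems. Section 3 discusses what remains open. All proofs are in the appendices.

## 2. METHODOLOGY

### 2.1 Model and Notations

Let $x_1,\dots,x_N\in\mathbb D=[0,1]^3$ be known voxel positions. Let $z=(z_1,\dots,z_N)\in\{1,\dots,M\}^N$ be the unknown labels, where $M\ge2$ is fixed. Both are arbitrary. Write $\eta_m(x)=(\mu_m(x),\sigma_m^2(x))$, and let $\phi_\eta$ and $\Phi_\eta$ be the normal density and distribution function with parameter $\eta$. We observe an image $Y=(Y_1,\dots,Y_N)$ with independent entries, where $Y_i$ has density $f_i=\phi_{\eta_{z_i}(x_i)}$. Two conditions are assumed throughout.

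* **(C1)** (*Intensity Windows*) For all $m$ and $x$, we have $\eta_m(x)\in\mathbb K_m=\mathbb I_m\times[v_-,v_+]$. The compact intervals $\mathbb I_1,\dots,\mathbb I_M$ are known and disjoint, and the bounds $0<v_-\le v_+<\infty$ are known.
* **(C2)** (*Smoothness*) Each $\eta_m$ is Lipschitz with constant at most $C_L$.

Condition (C1) ties each label to a tissue type. The noise may be large relative to the gaps between the windows, and a class may be absent from any part of the image. Conditioning on the positions and labels in the model of Zeng et al. (2024) gives the present model. Hence, under (C1) and (C2), our upper bounds also hold in their model, for any class prior probability functions.

A *segmentation algorithm* is any measurable map $A:\mathbb R^N\to\{1,\dots,M\}^N$ that is fixed before the noise is drawn. It may involve external training data or a frozen random seed. Its realized accuracy is
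$$L=N^{-1}\sum_{i=1}^N I\{A_i(Y)=z_i\}.$$

For $N\times M$ arrays, put $\langle a,a'\rangle=N^{-1}\sum_{i,m}a_{im}a'_{im}$, with norm $\|\cdot\|$. Let $e_{im}=I(z_i=m)$, so that $\|e\|=1$. A *score* is a measurable map $a:\mathbb R^N\to[0,1]^{N\times M}$. Given scores $a_1,\dots,a_G$, our targets are
$$L_g=\langle a_g(Y),e\rangle,\qquad 1\le g\le G.$$
The choice $a_{im}(y)=I\{A_i(y)=m\}$ gives the accuracy. Each entry of the confusion matrix, divided by $N$, is also of this form.

The positive constants $b,c,C,t_0,N_0$ depend only on $M$ and the quantities in (C1) and (C2). The values of $c$ and $C$ may change between occurrences. All statements are for $N\ge N_0$.

### 2.2 The Scramble-and-Restore Algorithm

Let $\Theta=\mathbb K_1\times\dots\times\mathbb K_M$ and $B(y)=[\lfloor y\rfloor,\lfloor y\rfloor+1)$. We first need functions that separate the classes within each unit interval.

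**Lemma 1.** *For each $\theta=(\eta_1,\dots,\eta_M)\in\Theta$ there are explicit functions $\psi_m(\cdot\,;\theta)$ such that, for all integers $k$, all classes $l,m$ and all $y\in\mathbb R$,*
$$\int_k^{k+1}\psi_m(u;\theta)\phi_{\eta_l}(u)\,du=I(l=m),\qquad |\psi_m(y;\theta)|\,\phi_{\eta_m}(y)\le C(1+|y|)^C .$$

Choose a precision $\varepsilon$ and set
$$\kappa=\frac{b^2\log(NG)}{N\varepsilon^2},\qquad R=\lceil(\log N)^{2/3}\rceil,$$
where $b$ is specified in Appendix A. The estimator uses three operations.

**Scrambling.** Independently for each $i$ with $y_i\in[-R,R)$, mark voxel $i$ with probability $\kappa$. Replace each marked value $y_i$ by a uniform draw from $B(y_i)$. Denote the new image by $y'$.

**Pilot fit.** Partition $\mathbb D$ into cubes of side $1/\lceil N^{1/5}\rceil$. In each nonempty cube, fit $F_{\pi,\theta}=\sum_m\pi_m\Phi_{\eta_m}$ to the empirical distribution function of the values $y_i'$. The fit minimizes the supremum distance over a fixed finite $N^{-1}$-net of pairs $(\pi,\theta)$, with $\pi$ in the probability simplex and $\theta\in\Theta$. Let $\hat\theta_i=(\hat\eta_{i1},\dots,\hat\eta_{iM})$ be the fit for the cube containing $x_i$. It depends only on $y'$.

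**Feedback.** For a scrambling step $y\to y'$, define
$$U_{im}=I(i\text{ is marked})\,\psi_m(y_i;\hat\theta_i)\,\phi_{\hat\eta_{im}}(y_i'),\qquad \tilde e_{im}=\kappa^{-1}[U_{im}]_{b/\varepsilon},\tag{1}$$
where $[\,\cdot\,]_s$ denotes clipping to $[-s,s]$.

Given a budget $T\ge1$, the scramble-and-restore (SR) algorithm has two steps.

**S step.** Draw $J$ uniformly from $\{1,\dots,T\}$. Starting from $Y^{(0)}=Y$, scramble $J$ times in succession to obtain $Y^{(1)},\dots,Y^{(J)}$.

**R step.** Initialize $\hat e=0$. For $r=J,J-1,\dots,1$, compute $\tilde e$ from the step $Y^{(r-1)}\to Y^{(r)}$, and put $\Delta_g=\langle a_g(Y^{(r)}),\tilde e-\hat e\rangle$. Let $g^*$ be the first maximizer of $|\Delta_g|$, and update
$$\hat e\leftarrow\hat e+M^{-1}\operatorname{sgn}(\Delta_{g^*})\,(|\Delta_{g^*}|-\varepsilon)_+\,a_{g^*}(Y^{(r)}).\tag{2}$$
Finally, let $\hat L_g$ be $\langle a_g(Y),\hat e\rangle$ clipped to $[0,1]$.

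Each algorithm is rerun at most $T$ times, and its output on $Y$ is left unchanged.

### 2.3 Asymptotic Properties

The following theorem is proved in Appendices A and B.

**Theorem 1.** *Assume (C1) and (C2). Let $N^{-1/6}\le\varepsilon\le1$ and $1\le T\le\varepsilon^2\sqrt N/\{b^2\log(NG)\}$. Then, for all labels $z$ and all scores $a_1,\dots,a_G$, the SR estimator satisfies*
$$E\Big(\max_{g\le G}|\hat L_g-L_g|-2\varepsilon\Big)_+^2\le\frac CT .$$

The restriction on $T$ says that $T\kappa\le N^{-1/2}$, so at most $\sqrt N$ voxels are altered on average. For fixed $G$, a fixed tolerance $t$ and a fixed error probability $\alpha$, about $C/(\alpha t^2)$ reruns suffice for all large $N$. This number does not grow with the image.

### 2.4 Minimax Optimality

We next ask whether another procedure can do better. A *$T$-run estimator* observes $Y$ and $A_1(Y),\dots,A_G(Y)$. It may also request the outputs of all $G$ algorithms on $T$ further images, chosen adaptively and with randomization. Let $L_g$ be the accuracy of $A_g$, and define
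$$\mathcal R_N(t,G,T)=\inf_{T\text{-run estimators}}\ \sup_{A_1,\dots,A_G}\ \sup_{z,\eta}\ P\Big(\max_g|\hat L_g-L_g|>t\Big).$$
The last supremum is over all labels and all parameter functions satisfying (C1) and (C2). For $T=\infty$, we exchange the infimum with the supremum over algorithms. The estimator then knows the algorithms completely.

**Theorem 2.** *Assume (C1) and (C2). Let $G\ge1$ and $T\in\{0,1,\dots,\infty\}$.*

*(i) For every $t\in(0,1]$,*
$$\mathcal R_N(t,G,T)\le C\Big\{\frac1{(T+1)t^2}+\frac{\log(NG)}{t^4\sqrt N}\Big\}.$$

*(ii) For every $t\in(0,t_0]$,*
$$\mathcal R_N(t,G,T)\ge c\min\Big\{1,\ \frac1{T+1}+\frac{\log(NG)}{\sqrt N}\Big\}.$$
*This holds even if the means and variances are constant and known.*

For fixed $t\le t_0$, the two bounds agree in $N$, $G$ and $T$ simultaneously. Thus the unknown spatial variation has no effect on the order of the error probability. For one algorithm, about $\sqrt N/\log N$ reruns are as useful as complete knowledge of it. With no reruns, consistent estimation is impossible. The term $\log(NG)/\sqrt N$ is already forced by a simple type of method, which returns the best matching templates from a large atlas.

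Combining several tolerances gives exact minimax rates for higher moments.

**Corollary 1.** *Under (C1) and (C2), for every fixed $p>4$,*
$$\sup_{A_1,\dots,A_G}\ \inf_{\hat L}\ \sup_{z,\eta}\ E\max_g|\hat L_g-L_g|^p\asymp\min\Big\{1,\frac{\log(NG)}{\sqrt N}\Big\},$$
*with constants that also depend on $p$.*

Theorem 2(i) also gives simultaneous intervals for the $L_g$ with coverage $1-\alpha$ and half-width $\{C\log(NG)/\alpha\}^{1/4}N^{-1/8}$. We do not claim that this width is optimal. However, the usual width $N^{-1/2}$ is out of reach.

**Theorem 3.** *Under (C1) and (C2), there is a sequence of algorithms with the following property. For every constant $D$ and every sequence of estimators, which may know the algorithms and the parameter functions,*
$$\inf_{z,\eta}P\big(|\hat L-L|\le DN^{-1/3}\big)\to0 .$$

These three results are proved in Appendix C. The lower bounds concern arbitrary anatomy. They are not claimed for the smaller model of independent labels with smooth prior probabilities.

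### 2.5 Bandwidth Selection through Estimated Accuracy

Let $A_1,\dots,A_G$ be KEM segmentations with different bandwidths, filter sizes or numbers of iterations. Any competing method may be added to the list. Select $\hat g\in\arg\max_g\hat L_g$. Then
$$L_{\hat g}\ge\max_gL_g-2t,$$
except on an event whose probability is bounded as in Theorem 2(i). This compares the actual outputs on the patient's own scan. The bandwidths need not have the optimal order, and the iterations need not have converged.

## 3. CONCLUDING REMARKS

Under (C1) and (C2), the realized accuracy of every segmentation algorithm can be estimated from one unlabeled image. We have determined the optimal error probability at every small fixed tolerance, and the optimal $p$th moment of the error for $p>4$.

Two questions remain open. First, at a fixed confidence level, the best interval width for one algorithm lies between $N^{-1/3}$ and $N^{-1/8}(\log N)^{1/4}$. We have not determined its exponent. Second, the proofs use independent noise with a continuous distribution, whereas CT intensities are quantized and spatially correlated. The results here are theoretical and their constants are not optimized, so clinical use would require both an extension to such noise and a numerical study.

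## Appendix A. Technical Lemmas

We use the following standard fact. If the parameters $\eta_l$ are distinct and $\sum_lP_l\phi_{\eta_l}\equiv0$ for polynomials $P_l$, then every $P_l$ is zero. Indeed, the nonzero term with lexicographically largest $(\sigma^2,\mu)$ would dominate as $y\to\infty$.

**Proof of Lemma 1.** Write $\phi_l=\phi_{\eta_l}$. Let $H(y)$ have entries $\phi_l^{(r)}(y)/\phi_l(y)$, with rows $0\le r<M$ and columns $1\le l\le M$. These entries are polynomials of bounded degree, with coefficients continuous in $\theta$. The Wronskian of linearly independent analytic functions is not identically zero, so $P=\det H$ is a nonzero polynomial. The adjugate $H^*$ satisfies
$$\sum_rH^*_{mr}\phi_l^{(r)}=I(l=m)P\phi_l .$$

Take a smooth, nonnegative, nonzero function $\chi$ with compact support in $(0,1)$, and extend it with period one. Put $d_k=\int_k^{k+1}\chi P^2$. By compactness of $\Theta$, the coefficient norm of $P$ is bounded below. Translation by $k$ changes that norm by at most a polynomial factor in $1+|k|$. Equivalence of norms therefore gives $d_k\ge c(1+|k|)^{-C}$. On $[k,k+1)$, define
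$$\psi_m=d_k^{-1}\sum_{r=0}^{M-1}(-1)^r\big(\chi PH^*_{mr}/\phi_m\big)^{(r)}.$$
Integration by parts gives the stated identity, and the product rule gives the stated bound. ∎

**A weight function.** Let $\rho_\eta(u,y)=\phi_\eta(u)/\phi_\eta(y)$, so that
$$\log\rho_\eta(u,y)=-(u-y)(u+y-2\mu)/(2\sigma^2).$$
By this formula and Lemma 1, there is a constant $C_0>0$ such that $w(y)=\exp\{C_0(1+|\lfloor y\rfloor|)\}$ satisfies
$$\rho_\eta(u,y)\le w(y),\qquad|\nabla_\eta\rho_\eta(u,y)|\le w(y),\qquad|\psi_m(u;\theta)|\phi_{\eta_m}(y)\le w(y)\tag{3}$$
for all $u\in B(y)$, $\eta\in\bigcup_m\mathbb K_m$ and $\theta\in\Theta$. On $[-R,R)$ we have $w\le N^{o(1)}$. Set
$$C_1=1+\sup_{\eta\in\bigcup_m\mathbb K_m}\int w^3\phi_\eta\ \ge2,\qquad b=8MC_1 .$$

**Scrambling levels.** Fix $z$ and the parameter functions, and assume $T\kappa\le N^{-1/2}$. Let $\bar f_i(y)=\int_{B(y)}f_i$ on $[-R,R)$, and let $\bar f_i=f_i$ elsewhere. For integers $|j|\le2T$, including negative ones, define
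$$f_{i,j}=f_i+s_j(\bar f_i-f_i)=f_i(1+s_jh_i),\qquad s_j=1-(1-\kappa)^j,\qquad h_i=\bar f_i/f_i-1 .$$
Here $|s_j|\le CN^{-1/2}$ and $|h_i|\le w$, and $h_i$ vanishes outside $[-R,R)$. Hence, uniformly,
$$|f_{i,j}/f_i-1|\le N^{-1/2+o(1)}.\tag{4}$$
In particular, each $f_{i,j}$ is a probability density.

Let $P_j$ be the law with density $p_j=\prod_if_{i,j}$. Then $P_0$ is the law of $Y$, and one scrambling step carries $P_j$ to $P_{j+1}$. The negative levels are used only in the analysis. Define
$$\mathcal E=\Big\{y\in[-R,R)^N:\ N^{-1}\sum_iw^3(y_i)\le C_1\Big\}.$$
This event depends only on the integer parts of the entries, whose law is the same under every $P_j$. Gaussian tails and Chebyshev's inequality give $P_j(\mathcal E^c)\le C/N$.

**Lemma 2.** *On $\mathcal E$, we have $p_0\le C(2T+1)^{-1}\sum_{|j|\le T}p_j$.*

*Proof.* Since $(1-s_j)(1-s_{-j})=1$, we have $s_j+s_{-j}=s_js_{-j}$. Therefore
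$$(1+s_jh_i)(1+s_{-j}h_i)=1+s_js_{-j}(h_i+h_i^2)\ge1-Cw^2(y_i)/N .$$
On $\mathcal E$, the terms $w^2(y_i)/N$ are uniformly $o(1)$ and have a bounded sum. Thus $p_jp_{-j}\ge c\,p_0^2$, which gives $(p_j+p_{-j})/2\ge\sqrt c\,p_0$. Now average over $j$. ∎

**Lemma 3.** *If the pilot fit is computed from an image with law $P_j$, $|j|\le 2T$, then with probability at least $1-C/N$,*
$$N^{-1}\sum_i|\hat\eta_{i,z_i}-\eta_{z_i}(x_i)|\le CN^{-1/5}\sqrt{\log N}.\tag{5}$$

*Proof.* We first show, by a compactness argument as in Chen (1995), that
$$d:=\sum_m\big(|\pi_m-\pi'_m|+\pi_m|\eta_m-\eta'_m|\big)\le C\|F_{\pi,\theta}-F_{\pi',\theta'}\|_\infty .\tag{6}$$
Otherwise there is a sequence along which
$$d^{-1}\sum_m\big\{(\pi_m-\pi'_m)\Phi_{\eta'_m}+\pi_m(\Phi_{\eta_m}-\Phi_{\eta'_m})\big\}\to0 .$$
Passing to a subsequence and using the same symbols for the limiting parameters, we obtain
$$\sum_m(\alpha_m\Phi_{\eta'_m}+\beta_mV_m)\equiv0,\qquad\sum_m(|\alpha_m|+|\beta_m|)=1 .$$
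Here $V_m=(\Phi_{\eta_m}-\Phi_{\eta'_m})/|\eta_m-\eta'_m|$ if the two limits differ. Otherwise $V_m$ is the derivative of $\Phi_\eta$ at $\eta_m$ in a unit direction, and its derivative in $y$ is a nonconstant polynomial times $\phi_{\eta_m}$. Differentiate the identity in $y$. Since the sets $\mathbb K_m$ are disjoint, the independence fact above forces all $\alpha_m$ and $\beta_m$ to vanish. This contradiction proves (6).

Consider a cube $Q$ with $n_Q\ge1$ voxels, label proportions $\pi_Q$ and empirical distribution function $\hat F_Q$. Let $\theta_Q$ be the true parameter at its center. By (C2) and the bound on $s_j$,
$$\|E\hat F_Q-F_{\pi_Q,\theta_Q}\|_\infty\le CN^{-1/5}.$$
Apply Hoeffding's inequality at $N$ equally spaced quantile levels of $E\hat F_Q$, and use monotonicity. With probability at least $1-C/N$, every cube satisfies $\|\hat F_Q-E\hat F_Q\|_\infty\le C\sqrt{\log N/n_Q}$.

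The minimizing property of the fit, (6) and (C2) now bound the left side of (5) by
$$CN^{-1/5}+CN^{-1}\sum_Q\sqrt{n_Q\log N}.$$
There are $O(N^{3/5})$ cubes, so the Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 4.** *Let $N^{-1/6}\le\varepsilon\le1$. Let $Y'$ be obtained by scrambling an image with law $P_j$, where $-2T\le j<2T$. With probability at least $1-C/N$, the feedback (1) satisfies*
$$\max_g|\langle a_g(Y'),\tilde e-e\rangle|\le\varepsilon .$$

*Proof.* Condition on $Y'=y'$, where $y'\in\mathcal E$ satisfies (5). The excluded images have probability at most $C/N$. The scores $a_g(y')$ and the pilot fit are now fixed, and the voxels remain independent.

The conditional density of the event that voxel $i$ was marked and had the old value $u\in B(y_i')$ is
$$\kappa\,\frac{f_{i,j}(u)}{f_{i,j+1}(y'_i)}=\kappa\,\rho_{\eta_{z_i}(x_i)}(u,y_i')\,\big\{1+O(N^{-1/2+o(1)})\big\},$$
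by (4). Lemma 1 gives the exact identity
$$\int_{B(y_i')}\psi_m(u;\hat\theta_i)\,\phi_{\hat\eta_{im}}(y_i')\,\rho_{\hat\eta_{i,z_i}}(u,y_i')\,du=e_{im}.$$
Using (3) and the convexity of $\mathbb K_{z_i}$, we obtain
$$|\kappa^{-1}E(U_{im}\mid y')-e_{im}|\le N^{o(1)}\big\{|\hat\eta_{i,z_i}-\eta_{z_i}(x_i)|+N^{-1/2}\big\},$$
$$\kappa^{-1}E(U_{im}^2\mid y')\le2w^3(y_i').$$
Clipping at $b/\varepsilon$ changes the mean of $U_{im}$ by at most $(\varepsilon/b)E(U_{im}^2\mid y')$. Hence the conditional bias of $\langle a_g(y'),\tilde e\rangle$ is at most
$$N^{-1/5+o(1)}+2MC_1\varepsilon/b\le\varepsilon/2 .$$

Moreover, $\langle a_g(y'),\tilde e\rangle$ is a sum of $N$ independent terms. Each is bounded by $Mb/(N\kappa\varepsilon)$ in absolute value, and their total variance is at most $2M^2C_1/(N\kappa)$. By Bernstein's inequality, a deviation from the mean exceeding $\varepsilon/2$ has probability at most
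$$2\exp\{-N\kappa\varepsilon^2/(8Mb)\}=2(NG)^{-C_1}.$$
A union bound over $g$ finishes the proof. ∎

## Appendix B. Proof of Theorem 1

Keep the true array $e$ fixed. Run the SR algorithm on an input image $y$ with a prescribed value of $J$. Let $F_J(y)\in[0,1]$ be the expectation, over the scrambling, of the loss
$$\Big(\max_g|\hat L_g-\langle a_g(y),e\rangle|-2\varepsilon\Big)_+^2 .$$
Put $\ell(j,J)=\int F_J\,dP_j$. We must show that $\sum_{J=1}^T\ell(0,J)\le C$.

**Step 1: the total loss along a chain is bounded.** Consider an update (2) at an image $y$ for which the conclusion of Lemma 4 holds. Write
$$d_g=\langle a_g(y),e-\hat e\rangle,\qquad s=(|\Delta_{g^*}|-\varepsilon)_+ .$$
Since $|d_g-\Delta_g|\le\varepsilon$ for every $g$, we have
$$s\ge\big(\max_g|d_g|-2\varepsilon\big)_+,\qquad s\operatorname{sgn}(\Delta_{g^*})\,d_{g^*}\ge s^2 .$$
Also $\|a_{g^*}(y)\|^2\le M$. The update therefore decreases $\|e-\hat e\|^2$ by at least $2s^2/M-s^2/M=s^2/M$.

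The initial value of $\|e-\hat e\|^2$ is one, and clipping a prediction to $[0,1]$ cannot increase its error. Thus, if every feedback along a chain is accurate, the losses incurred just before the updates sum to at most $M$.

**Step 2: chains with a fixed top level.** Fix an integer $k$ with $1-T\le k\le2T$. Draw an image from $P_{k-T-1}$ and scramble it $T+1$ times. This gives images at levels $k-T-1,\dots,k$, all within $[-2T,2T]$. Start from $\hat e=0$ at level $k$, and perform the updates at levels $k,k-1,\dots,k-T$.

For $1\le J\le T$, the part of this chain from level $k-J$ to level $k$ is a $J$-step scrambling of an image with law $P_{k-J}$. The update rule uses neither the level nor $J$. Hence the loss just before the update at level $k-J$ has expectation exactly $\ell(k-J,J)$.

Each loss is at most one, and $T\le\sqrt N$. Step 1 and Lemma 4 therefore give
$$\sum_{J=1}^T\ell(k-J,J)\le M+T(T+1)\,C/N\le C.\tag{7}$$

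**Step 3: return to the observed image.** By Lemma 2,
$$\ell(0,J)\le\frac CN+\frac C{2T+1}\sum_{|j|\le T}\ell(j,J).$$
Sum over $J$, and group the terms by $k=j+J$. There are $3T$ possible values of $k$, so (7) yields
$$\sum_{J=1}^T\ell(0,J)\le\frac{CT}N+\frac C{2T+1}\sum_{k=1-T}^{2T}\sum_{J=1}^T\ell(k-J,J)\le C .$$
Since $J$ is uniform on $\{1,\dots,T\}$, the theorem follows. ∎

## Appendix C. Proofs of the Minimax Results

### C.1 Proof of Theorem 2(i)

Take $\varepsilon=t/4$ and
$$T'=\min\big[T,\ \lfloor\varepsilon^2\sqrt N/\{b^2\log(NG)\}\rfloor\big].$$
If $T'=0$ or $\varepsilon<N^{-1/6}$, the claimed bound exceeds one for a suitable $C$. Otherwise, use SR with budget $T'$. Theorem 1 and Markov's inequality bound its error probability by $C/(T't^2)$, which gives the claim. ∎

### C.2 Proof of Theorem 2(ii)

Use only two classes, with constant means and a common constant variance. After rescaling,
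$$Y=\lambda z+\xi,\qquad z\in\{-1,1\}^N,\qquad\xi\sim\mathcal N(0,I_N),$$
for a fixed $\lambda>0$. Write $q(y\mid z)$ for the density, and $q_0$ for its average over uniform $z$. Define $t_0$ by $4t_0=P(\xi_1>\lambda)$.

When $z$ is uniform, its entries are independent given $Y$, with means $\tanh(\lambda Y_i)$. The larger of the two posterior probabilities at a voxel has expectation $1-4t_0$. Apply Hoeffding's inequality first to the average of these probabilities, and then conditionally on $Y$. For any $G$ labelings that are conditionally independent of $z$ given $Y$, this gives
$$P(\text{some labeling has accuracy above }1-3t_0)\le(G+1)e^{-cN}.\tag{8}$$

It suffices to prove the two terms of the lower bound separately.

**The term $\log(NG)/\sqrt N$.** We treat $T=\infty$, which implies the bound for every $T$. Since algorithms may be repeated, we may assume $G\le e^{\sqrt N}$.

Let $\Lambda(y,z)=q(y\mid z)/q_0(y)$, so that
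$$\log\Lambda(y,z)=\sum_i\{\lambda y_iz_i-\log\cosh(\lambda y_i)\}.$$
Under the joint law of a uniform $z$ and its image $Y$, the summands are i.i.d. They have a mean $\iota>0$, a positive variance and a finite third absolute moment. Put $K=\lceil e^{N\iota}\rceil$.

Draw an atlas of independent uniform templates $\zeta_1,\dots,\zeta_K$, and write $\Lambda_k=\Lambda(y,\zeta_k)$. Let $A_g(y)$ be the template with the $g$th largest $\Lambda_k$, breaking ties by index. Define
$$S(y)=K^{-1}\sum_{k\text{ among the top }G}\Lambda_k,\qquad S^+(y)=K^{-1}\sum_{k=1}^K\Lambda_k .$$

Fix the atlas and compare two priors. Under prior 0, $z$ is uniform on $\{-1,1\}^N$. Under prior 1, $z=\zeta_k$ for a uniform index $k$. For a given estimator, let $\varphi(y)$ be the probability that it reports $\max_g\hat L_g\ge1-t$.

By (8), its error probability under prior 0 is at least $\int\varphi q_0-(G+1)e^{-cN}$. Under prior 1, we have $\max_gL_g=1$ whenever the true index is among the top $G$. Its error probability is then at least $\int(1-\varphi)Sq_0$. The sum of the two error probabilities is thus at least
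$$\int\min(1,S)\,q_0-(G+1)e^{-cN}.\tag{9}$$

We now average over the atlas. Use $\min(1,S)\ge S/(1+S^+)$ and symmetry to obtain
$$E\int\min(1,S)\,q_0\ \ge\ E^*\,\frac{I\big(\#\{k\ge2:\Lambda_k\ge\Lambda_1\}<G\big)}{1+S^+(Y)}.\tag{10}$$
Under $E^*$, the image $Y$ is generated from $\zeta_1$, and the other templates are independent of $(\zeta_1,Y)$.

Call $y$ *regular* if $\sum_iy_i^2\operatorname{sech}^2(\lambda y_i)\ge cN$ and $\sum_i|y_i|^3\le CN$. For suitable constants, $Y$ is regular with probability at least $1-C/N$.

For regular $y$, apply the Berry–Esseen theorem under the posterior law of a uniform $z$. It shows that $\log\Lambda(y,z)$ puts mass at most $C/\sqrt N$ on every unit interval. This posterior has density $\Lambda(y,\cdot)$ with respect to the uniform law. Summing over unit intervals therefore gives, for $k\ge2$, all $x>0$ and some constant $C_2$,
$$P^*(\Lambda_k\ge x\mid Y=y)=E_{\rm post}\{\Lambda^{-1}I(\Lambda\ge x)\}\le\frac{C_2}{x\sqrt N}.$$

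Condition on $(\zeta_1,Y)$, and suppose that $Y$ is regular and
$$\frac{4C_2K}{G\sqrt N}\le\Lambda_1\le K.\tag{11}$$
The count in (10) then has mean at most $G/4$, and $K^{-1}\sum_{k\ge2}\Lambda_k$ has mean at most one. By Markov's inequality, with probability at least $1/2$ the count is below $G$ and $1+S^+\le6$. Hence the right side of (10) is at least $\{P^*(\text{(11) holds})-C/N\}/12$.

Condition (11) places $\log\Lambda_1$ in an interval with right endpoint $N\iota+o(1)$. Its length is between $\frac13\log(NG)$ and $2\sqrt N$. The Berry–Esseen theorem for i.i.d. sums gives
$$P^*(\text{(11) holds})\ge\{c\log(NG)-C\}/\sqrt N .$$
Consequently, for some fixed atlas, (9) is at least $c\log(NG)/\sqrt N$. This also bounds from below, up to a factor of two, the Bayes error probability under the equal mixture of the two priors.

**The term $1/(T+1)$.** It suffices to take $G=1$ and $T<\infty$. Let $z$ be uniform. Partition $\mathbb R^N$ into cubic cells of side $1/(2\lambda N)$. Independently declare each cell *active* with probability $\gamma=1/(2T+2)$.

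Consider two random algorithms. Both return a fixed default labeling on inactive cells. On an active cell, algorithm 1 returns $z$. Algorithm 0 returns a labeling stored for that cell, drawn independently from the posterior at the cell's lower corner. In each case, the algorithm and $z$ are drawn before the noise $\xi$.

Let $W$ be the labeling that would be returned on the cell of $Y$ if that cell were active. In both cases $Y$ has density $q_0$. Given $Y$, the law of $W$ is the posterior either at $Y$ or at the corner of its cell. Since $\tanh$ is 1-Lipschitz, the two laws of $(Y,W)$ are within $1/4$ in total variation.

Simulate a given $T$-run estimator by answering $W$ on the cell of $Y$ and the default labeling elsewhere. Its output $\hat L^*$ depends only on $(Y,W)$ and its own randomization. Let $\mathcal H$ be the event that the cell of $Y$ is active and every other cell queried in the simulation is inactive. Given $(z,Y,W)$ and the randomization, $\mathcal H$ has probability at least $\gamma(1-T\gamma)\ge\gamma/2$. On $\mathcal H$, the real output equals $\hat L^*$.

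For algorithm 1, $W$ has accuracy one. For algorithm 0, (8) applies to $W$. The two error probabilities therefore sum to at least
$$\frac\gamma2\Big\{P_{\rm alg\,1}(\hat L^*<1-t)+P_{\rm alg\,0}(\hat L^*\ge1-t)-2e^{-cN}\Big\}\ge\frac\gamma4 .$$
By averaging, some fixed algorithm and fixed $z$ give an error probability of at least $\gamma/8$. ∎

### C.3 Proof of Corollary 1

The lower bound follows from Theorem 2(ii) at $t=t_0$. For the upper bound, put $r=\log(NG)/\sqrt N$. For $0\le j\le\lceil\log_2N\rceil$, Theorem 2(i) provides a box in $[0,1]^G$ of half-width at most $2^{-j}$ that misses $(L_1,\dots,L_G)$ with probability at most $Cr16^j$.

Intersect these boxes in order of $j$, and report the center of the last nonempty intersection. If boxes $0,\dots,j$ all contain the target, the error is at most $2^{1-j}$. Hence
$$P\Big(\max_g|\hat L_g-L_g|>2^{1-j}\Big)\le Cr16^j .$$
The $p$th moment is therefore at most a constant times $N^{-p}+r\sum_j2^{(4-p)j}$, which is $O(r)$ for $p>4$. It is also at most one. ∎

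### C.4 Proof of Theorem 3

For a random variable $V$, let $\mathcal Q(V,s)=\sup_xP(x\le V\le x+s)$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for independent $V_k$ and $s>0$,
$$\mathcal Q\Big(\sum_kV_k,s\Big)\le C\Big[\sum_k\{1-\mathcal Q(V_k,s)\}\Big]^{-1/2},$$
with an absolute constant $C$.

Use the two-class model of Appendix C.2. Form $\lfloor N/n\rfloor$ blocks of $n=\lfloor N^{2/3}\rfloor$ voxels. On each block, use the atlas algorithm for $n$ voxels and $G=1$. Draw the labels of the blocks independently from the equal mixture of priors 0 and 1. On the remaining voxels, fix both the labels and the output.

Given $Y$, the block accuracies $V_k$ are independent, and $L$ equals a constant plus $(n/N)\sum_kV_k$. Let $\delta_k=1-\mathcal Q(V_k,2t_0)$, computed under the posterior. Then $E\delta_k$ is the Bayes error probability for one block at tolerance $t_0$. Appendix C.2 gives $E\delta_k\ge c\log n/\sqrt n$.

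The $\delta_k$ are independent and lie in $[0,1]$. Their sum has mean at least $c\log N$ and variance at most its mean, so it tends to infinity in probability. By the Kolmogorov–Rogozin inequality, the largest posterior probability that $L$ lies in an interval of length $2t_0n/N$ tends to zero in probability.

A bounded number of such intervals covers any interval of length $2DN^{-1/3}$. Thus the coverage of every estimator, averaged over the prior, tends to zero. The same then holds for its infimum over $z$. ∎
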